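\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cno}{\mathcal{C}_{\mathrm{none}}}
\newcommand{\Csc}{\mathcal{C}_{\text{\rm s-c}}}
\newcommand{\Cca}{\mathcal{C}_{\mathrm{caus}}}
\newcommand{\Cnc}{\mathcal{C}_{\text{\rm n-c}}}
\newcommand{\Cs}{C_{\Sigma}}
\newcommand{\Cf}{C_{\mathrm{full}}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tX}{\widetilde{X}}

\title{The Classical-Quantum Multiple-Access Channel with Weak Cribbing:
A Threshold for Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

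\begin{document}
\maketitle

\begin{abstract}
Noisy cribbing is studied for classical-quantum multiple-access channels (MACs)
with finite alphabets. Suppose that the output states are positive definite and
linearly independent. It is shown that cooperation then has a threshold: if the
cribbing system is close enough to a fixed full-rank state, decoupled from the
receiver, strictly-causal and causal cribbing leave the sum capacity exactly
unchanged. The same holds for strictly-causal feedback to both encoders, when the
two feedback systems are close enough to a decoupled product of full-rank states.
If each user also has a unique letter that is best for the other user, the whole
capacity region is unchanged. These assumptions hold on an open dense set of
channels once the output dimension is large enough, and they include classical
channels.

The threshold can fail when an assumption is dropped. Under stated conditions,
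arbitrarily weak cribbing raises the sum capacity if it is non-causal, if the
channel is symmetric in its two inputs, or if the cribbing states are pure. For
the single-mode bosonic MAC with coherent-state inputs, strictly-causal cribbing
raises the sum capacity for all nontrivial beam splitters.
\end{abstract}

\section{Introduction}
In a multiple-access channel (MAC), transmitters with independent messages have
to use independent inputs, and this usually costs rate. If one transmitter
overhears the other, they can correlate their inputs and recover part of the
loss. Willems and van der Meulen \cite{WvdM} called this cribbing, and found the
capacity region when the overheard signal is a perfect copy. Asnani and Permuter
\cite{AP} did the same for a deterministic function of the input.

Pereg, Deppe, and Boche \cite{PDB} brought cribbing to quantum channels. Since a
quantum input cannot be copied, their model is noisy from the start: the second
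transmitter measures a system $E$ that has interacted with the signal of the
first. They considered strictly-causal, causal, and non-causal access to $E$.
Their single-letter capacity results concern classical inputs with noiseless or
deterministic cribbing. They left the noisy case open, and noted its close
relation to the relay channel.

The first question about a noisy observation is whether it is of any use.
Experience suggests that it always is. A conferencing link of any positive rate
helps whenever full cooperation does \cite{Wconf}. Feedback can enlarge the
capacity region of a MAC \cite{GW}, and for the Gaussian MAC, Lapidoth and Wigger
\cite{LW} proved that it does so no matter how noisy it is. The
dependence-balance outer bounds \cite{HW,TU} fit this picture. For Gaussian
feedback and cooperation, they approach the non-cooperative region as the noise
grows without bound. A threshold is known for noisy feedback over certain
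Gaussian \emph{broadcast} channels \cite{RPPW}. We know of no such result for
the MAC.

In this paper, we show that the Gaussian behavior does not extend to typical
finite channels with sufficiently rich outputs. Consider a classical-quantum MAC
whose output states are positive definite and linearly independent. Call the
cribbing weak if $E$ is close to a fixed full-rank state and nearly uncorrelated
with the receiver. We prove that sufficiently weak cribbing, strictly-causal or
causal, adds \emph{nothing} to the sum capacity. If each user has a unique letter
that is best for the other user, it adds nothing to the capacity region. This
determines the region, in single-letter form, on an open set of noisy cribbing
channels. The encoder may have quantum memory and may choose her measurements
according to her message. The same proof covers weak, nearly independent,
strictly-causal feedback to both encoders.

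We then show that the restrictions matter. For an open set of these MACs, and
weak cribbing with linearly independent states and independent noise,
\begin{equation}\label{eq:chain}
\Cno=\Csc=\Cca\subsetneq\Cnc .
\end{equation}
With perfect cribbing, in contrast, the causal and non-causal regions coincide
\cite{WvdM,PDB}. We also give three strictly-causal settings with no threshold:
a class of symmetric channels that includes the binary adder, pure-state
cribbing when an input letter is otherwise unused, and the bosonic MAC of
\cite{PDB}.

The idea of the converse is as follows. What the cribbing encoder learns is mixed
with noise that the receiver does not know, so acting on it costs rate. To
compare this cost with the gain, we insert a fictitious classical observer $J$
between the inputs and $E$. It sees much less than the receiver and much more
than the cribbing encoder. Given its past, the encoders act independently. We
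show that conditioning on this past changes the rate bounds by only a small
fraction of the noise cost. The use of a fictitious observer follows the
auxiliary-receiver method of Gohari and Nair \cite{GN}. El Gamal, Gohari, and
Nair \cite{EGN} retained a similar noise cost in their bound for the relay
channel. The new elements are the intermediate position of $J$ and a
single-letter inequality that holds with quantum side information.

Section~\ref{sec:def} describes the model and reviews earlier results, and
Section~\ref{sec:tools} collects the tools. The threshold theorem and the
non-causal result are in Section~\ref{sec:main}. Section~\ref{sec:no} treats
channels without a threshold. The main proofs are in the appendices.

\section{Definitions and Related Work}\label{sec:def}
\subsection{Notation, States, and Information Measures}
Alphabets and Hilbert spaces are finite, except in the bosonic example.
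Logarithms are natural unless bits are mentioned. We write $H$, $I$, and $D$ for
the von Neumann entropy, mutual information, and relative entropy. The operator
norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. An input pair is denoted
by $x=(x_1,x_2)\in\cX_1\times\cX_2$, where $|\cX_k|\geq2$, and
$Z^i=(Z_1,\dots,Z_i)$.

\subsection{Classical-Quantum Multiple-Access Channel}
A classical-quantum MAC $W$ delivers a state $W^x$ on the system $B$ to the
receiver, Bob, when Alice~1 sends $x_1$ and Alice~2 sends $x_2$. The channel is
classical if all $W^x$ are diagonal.

\begin{definition}
A \emph{MAC with generalized feedback} is a family of states
$\omega=\{\omega^x_{BE_1E_2}\}$, where $E_k$ is delivered to Alice~$k$. Its
underlying MAC is $W^x=\omega^x_B$. It is a \emph{cribbing channel} if $E_1$ is
trivial and the state of $E=E_2$ depends only on $x_1$. A cribbing channel has
\emph{product form} if $\omega^x=W^x\otimes\sigma^{x_1}$.
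\end{definition}

In \cite{PDB}, a channel $\mathcal L_{A_1\to A_1'E}$ is followed by a channel
$\mathcal N_{A_1'A_2\to B}$. If the codewords are products of signal states from
finite sets $\{\psi^{x_1}\}$ and $\{\zeta^{x_2}\}$, this gives the cribbing
channel
\begin{equation}\label{eq:LN}
\omega^x_{BE}=\mathcal N\big(\mathcal L(\psi^{x_1})\otimes\zeta^{x_2}\big).
\end{equation}
Here $\mathcal L$ may entangle $E$ with $A_1'$. The classical-quantum MAC with
noisy cribbing in \cite{PDB} is the product-form case with diagonal
$\sigma^{x_1}$.

\begin{definition}
A MAC $W$ is \emph{regular} if the $|\cX_1||\cX_2|$ operators $W^x$ are positive
definite and linearly independent. It has \emph{unique best letters} if exactly
one letter $x_2$ maximizes the capacity of the channel $x_1\mapsto W^{x_1x_2}$,
and likewise with the users exchanged.
\end{definition}

\begin{remark}\label{rem:generic}
If $(\dim B)^2\geq|\cX_1||\cX_2|$, the regular channels with unique best letters
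form an open dense set. This covers binary inputs with a qubit output. Indeed,
regularity is open and dense, and uniqueness is open by continuity of capacity.
A tie can be broken by slightly depolarizing the outputs of all tied letters but
one. The same holds among classical channels with at least $|\cX_1||\cX_2|$
output symbols.
\end{remark}

\subsection{Coding with Cribbing}
The messages $M_1$ and $M_2$ are independent and uniform, of rates $R_1$ and
$R_2$. No entanglement is shared in advance. At time $i$, Alice~$k$ applies a
quantum instrument to her memory and to the systems that she has received. The
instrument may depend on $M_k$, and its outcome is her input $X_{k,i}$. Bob
decodes by a joint measurement of $B^n$. A capacity region is the closure of the
set of rate pairs for which the average error probability can be made to vanish.

In the \emph{strictly-causal} scenario, an encoder at time $i$ holds only the
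systems produced before time $i$. For a cribbing channel, there are two further
scenarios. Alice~2 holds $E^i$ in the \emph{causal} scenario, and $E^n$ in the
\emph{non-causal} one. Her operations on $E$ commute with $\mathcal N$ in
\eqref{eq:LN}. Hence the unnormalized state for the outcome $x_2$ is obtained by
applying that element of her instrument to $\omega^{x_1x_2}$, and all statistics
are determined by $\omega$. The three regions are denoted by
$\Csc(\omega)\subseteq\Cca(\omega)\subseteq\Cnc(\omega)$.

These codes include those of \cite{PDB}, where the cribbing measurement does not
depend on the message. Our achievability results use only such measurements.

\subsection{Related Work}
\begin{theorem}[Winter \cite{Winter}]\label{th:winter}
Without cribbing or feedback, the capacity region $\Cno(W)$ is the union, over
all distributions $p_Up_{X_1|U}p_{X_2|U}$, of the rate pairs with
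\[
R_1\leq I(X_1;B|X_2U),\qquad R_2\leq I(X_2;B|X_1U),\qquad
R_1+R_2\leq I(X_1X_2;B|U).
\]
\end{theorem}

The sum capacity $\Cs$ is thus the maximum of $I(X_1X_2;B)$ over product
distributions. We call a maximizer an \emph{optimal product input}. The maximum
over all joint distributions is the full-cooperation capacity $\Cf$. With perfect
cribbing, $E=X_1$, the causal and non-causal regions are equal, and their sum
capacity is $\Cf$ \cite{WvdM,PDB}.

\begin{remark}
Two inner bounds in the arXiv version of \cite{PDB} would conflict with our
converse. They cannot hold as printed, and we do not use them. First, the partial
decode-forward region lacks the second sum-rate constraint that appears in
\cite{AP}. Take the binary adder $B=X_1+X_2$ with trivial $E$, a uniform bit $U$,
and inputs obtained from $U$ by independent flips of probability $1/4$. The
printed region then contains a sum rate above $1.57$ bits, while $\Cs=1.5$ bits.
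Second, the causal decode-forward region lets $X_2$ depend on the measurement
outcome at no cost. If $B$ and $E$ are copies of a random bit that is independent
of the inputs, the choice $X_2=E$ gives a positive rate over a channel of zero
capacity.
\end{remark}

\section{Information Theoretic Tools}\label{sec:tools}
Throughout, $V_i=(B_{i+1},\dots,B_n)$ denotes Bob's future outputs. The first
tool is a form of the Csisz\'ar--K\"orner sum identity \cite{CK}.

\begin{lemma}\label{lem:sum}
For classical $A$ and $G^n$, and quantum $B^n$,
\[
H(B^n|A)=\sum_{i=1}^n\Big[H(B_i|AG^{i-1})+I(G_i;V_i|AG^{i-1})
-I(B_i;V_i|AG^{i-1})\Big].
\]
\end{lemma}
\begin{proof}
The differences $H(G^{i-1}B_iV_i|A)-H(G^iV_i|A)$ sum to $H(B^n|A)-H(G^n|A)$. The
$i$th difference equals $H(B_i|AG^{i-1}V_i)-H(G_i|AG^{i-1}V_i)$. Now add
$H(G^n|A)=\sum_iH(G_i|AG^{i-1})$.
\end{proof}

The second tool compares mutual information with a Hilbert-space norm. For a
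Hermitian operator $\Delta$ on the support of $\rho$, the Bogoliubov--Kubo--Mori
norm is given by
\[
\|\Delta\|_\rho^2=\int_0^\infty\Tr\big[\Delta(\rho+r)^{-1}\Delta(\rho+r)^{-1}
\big]\,dr .
\]
This expression is jointly convex in $(\Delta,\rho)$ \cite{Lieb}. It is
decreasing in $\rho$ and homogeneous of degree $-1$, and $\|\rho\|_\rho=1$ for a
state $\rho$. If $\tau=\rho+\Delta$ is a state with $\tau\leq c\rho$, then
\begin{equation}\label{eq:GR}
\frac1{2c}\|\Delta\|_\rho^2\leq D(\tau\|\rho)\leq\|\Delta\|_\rho^2 .
\end{equation}
This comparison is due to Gao and Rouz\'e \cite{GR}. It follows from Taylor's
formula $D(\tau\|\rho)=\int_0^1(1-s)\|\Delta\|^2_{\rho+s\Delta}\,ds$, since
$(1-s)\rho\leq\rho+s\Delta\leq c\rho$.

Given a state $\xi_{SV}$ and an observable $F$ on $S$, define the covariance
operator $\Gamma(F)=\Tr_S[(F-\Tr F\xi_S)\,\xi_{SV}]$. When $S$ is classical,
functions of $S$ are treated as diagonal observables.

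\begin{lemma}\label{lem:cov}
Let $\rho=\xi_V$. For every dimension of $V$:
\begin{enumerate}[(a)]
\item $\|\Gamma(F)\|_\rho^2\leq32\|F\|^2I(S;V)$.
\item If $S$ is classical with distribution $p$, then
$I(S;V)\leq\sum_s\|\Gamma(1_{\{S=s\}})\|_\rho^2/p(s)$.
\item If $S$ is classical, then $\|\Gamma(f)\|_\rho^2\leq\E f(S)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), assume $\|F\|=1$ and measure $\{(2\pm F)/4\}$ on $S$. The outcomes have
probabilities $q_\pm\geq1/4$. The conditional states of $V$ satisfy
$\rho_\pm\leq4\rho$ and $q_\pm(\rho_\pm-\rho)=\pm\Gamma(F)/4$. By data processing
and \eqref{eq:GR},
\[
I(S;V)\geq\sum_\pm q_\pm D(\rho_\pm\|\rho)
\geq\frac{\|\Gamma(F)\|_\rho^2}{128}\Big(\frac1{q_+}+\frac1{q_-}\Big)
\geq\frac{\|\Gamma(F)\|_\rho^2}{32}.
\]
Let $\rho^s$ be the state of $V$ given $S=s$. Part (b) follows from
\eqref{eq:GR}, as $\Gamma(1_{\{S=s\}})=p(s)(\rho^s-\rho)$. Part (c) is joint
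convexity, applied to the pairs $((f(s)-\E f)\rho^s,\rho^s)$.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Strictly-Causal and Causal Cribbing}
Fix a MAC $W_0$ and states $\sigma_1,\sigma_2$ on $E_1,E_2$. We say that $\omega$
is \emph{$\varepsilon$-weak} if
\begin{equation}\label{eq:weak}
\max_x\big\|\omega^x-W_0^x\otimes\sigma_1\otimes\sigma_2\big\|_1\leq\varepsilon .
\end{equation}
The underlying MAC $W$ of $\omega$ may differ from $W_0$, so the tap is allowed
to disturb the signal.

\begin{theorem}\label{th:main}
Let $W_0$ be regular, and let $\sigma_1,\sigma_2$ be positive definite.
\begin{enumerate}[1)]
\item For every $\lambda\in(0,1]$, there is $\varepsilon>0$ such that every
$\varepsilon$-weak $\omega$ satisfies
\[
\max_{\Csc(\omega)}(\mu_1R_1+\mu_2R_2)=\max_{\Cno(W)}(\mu_1R_1+\mu_2R_2)
\]
for all positive weights with $\lambda\leq\mu_2/\mu_1\leq1/\lambda$. If $\omega$
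is a cribbing channel, the same holds for $\Cca(\omega)$. In particular, the sum
capacity is unchanged.
\item If $W_0$ also has unique best letters, there is $\varepsilon>0$ such that
every $\varepsilon$-weak $\omega$ satisfies $\Csc(\omega)=\Cno(W)$, and every
$\varepsilon$-weak cribbing channel satisfies
\[
\Cca(\omega)=\Csc(\omega)=\Cno(W).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{app:dil} and \ref{app:main}. It shows that
every reliable code satisfies, up to vanishing terms,
\begin{equation}\label{eq:outer}
\begin{aligned}
R_1&\leq I(X_1;B|X_2U)+\lambda a,\\
R_2&\leq I(X_2;B|X_1U)+\lambda a,\\
R_1+R_2&\leq I(X_1X_2;B|U)-(1-\lambda)a,
\end{aligned}
\end{equation}
for a distribution as in Theorem~\ref{th:winter} and some $a\geq0$. The number
$a$ measures how much the encoders act on their observations. Every error term is
proportional to $a$, and this is what gives an exact capacity result.

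\begin{remark}
Theorem~\ref{th:main} includes a regular classical MAC whose output is fed back
through two independent channels, each close enough to a constant channel with
full support. It also includes weak strictly-causal cribbing by both encoders. As
far as we know, these classical cases are new. A single noisy signal that is
shared exactly by both encoders is not covered.
\end{remark}

We have not optimized $\varepsilon$. For classical channels, the method can give
a threshold of moderate size.

\begin{theorem}\label{th:explicit}
Consider a classical MAC with output $Y$ and $\cX_1=\{\pm1\}$. Suppose that
$\E[F(Y)|x_1,x_2]=\beta x_1$ for some $\beta>0$ and some function $F$ with
$|F|\leq1$. Let Alice~2 observe $X_1$ strictly causally, through an independent
binary symmetric channel with crossover probability $p$. If $|1-2p|\leq\beta/5$,
then the sum capacity is $\Cs$.
\end{theorem}

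The proof is given in Appendix~\ref{app:explicit}. An example is the binary adder
in which Bob is also shown $X_1$ with probability $\beta$.

\subsection{Non-causal Cribbing}
\begin{theorem}\label{th:nc}
Suppose that $\Cf>\Cs$ and that some optimal product input has full support. For
every product-form cribbing channel with linearly independent states
$\sigma^{x_1}$, the non-causal sum capacity exceeds $\Cs$.
\end{theorem}

The proof is given in Appendix~\ref{app:ach}. For binary $X_1$, the condition on
the cribbing states only says that they differ. Combining the two theorems gives
the following.

\begin{corollary}
Let $W$ be regular, have unique best letters, and satisfy the assumptions of
Theorem~\ref{th:nc}. Let $\sigma$ be positive definite. Then \eqref{eq:chain}
holds for all product-form cribbing channels whose states $\sigma^{x_1}$ are
linearly independent and close enough to $\sigma$.
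\end{corollary}

Such MACs fill an open set. View the binary adder as a channel with a qutrit
output. It has $\Cs=1.5$ bits and $\Cf=\log_23$ bits, and a product input without
full support gives at most one bit. By continuity and Remark~\ref{rem:generic},
a generic small perturbation satisfies all the assumptions.

The gap between causal and non-causal cribbing has a simple explanation. With the
whole block in view, Alice~2 can bias her input by an amount $h$ through her
choice of codeword, at a cost of order $h^2$. A causal encoder has to overwrite
individual symbols, at a cost of order $h$. The gain is a small multiple of $h$
in both cases.

\section{Channels Without a Threshold}\label{sec:no}
\subsection{Symmetric Channels and Pure-State Cribbing}
\begin{theorem}\label{th:no}
Consider a product-form cribbing channel with $\Cf>\Cs$. The strictly-causal sum
capacity exceeds $\Cs$ in each of the following cases.
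\begin{enumerate}[1)]
\item The alphabets are equal, $W^{x_1x_2}=W^{x_2x_1}$, some optimal product
input has the form $p\times p$ with full support, and the states $\sigma^{x_1}$
are linearly independent.
\item The states $W^x$ are positive definite. For some optimal product input
$p_1\times p_2$ and some letter $x^\circ$, the support of $\sigma^{x^\circ}$ is
not contained in that of $\bar\sigma=\sum_{x_1}p_1(x_1)\sigma^{x_1}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:ach}. By part~1, cribbing through a
binary symmetric channel raises the sum capacity of the binary adder for every
$p\neq1/2$. By Theorem~\ref{th:explicit}, a threshold appears as soon as Bob is
shown $X_1$ with any positive probability.

\begin{remark}
Part~2 shows that the rank condition on $\sigma_2$ cannot be dropped from
Theorem~\ref{th:main}. Give Alice~1 a third letter $x^\circ$ in the binary adder,
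which acts as a fair coin toss between her two other letters. Let $Q$ be the
output state of an optimal product input. The average of $D(W^{x_1x_2}\|Q)$ over
$x_2$ must equal $\Cs$ for every letter $x_1$ in use, and for $x^\circ$ it is one
bit smaller. Hence $x^\circ$ remains unused after a small perturbation that makes
the channel regular. Part~2 then applies to the pure cribbing states given by any
three linearly independent vectors, however close together they are.
\end{remark}

\subsection{Bosonic MAC with Strictly-Causal Cribbing}
The bosonic example of \cite{PDB} consists of two beam splitters,
\[
\hat e=\sqrt{\eta_1}\,\hat a_1+\sqrt{1-\eta_1}\,\hat c,\qquad
\hat a_1'=\sqrt{1-\eta_1}\,\hat a_1-\sqrt{\eta_1}\,\hat c,\qquad
\hat b=\sqrt{\eta_2}\,\hat a_1'+\sqrt{1-\eta_2}\,\hat a_2 .
\]
The mode $\hat c$ is thermal, with mean photon number $N_C$. Alice~2 receives
$\hat e$ and Bob receives $\hat b$. Alice~$k$ sends coherent states, with at most
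$N_k$ photons per mode on average over the block. Put $t_1=\eta_2(1-\eta_1)$,
$t_2=1-\eta_2$, $P=t_1N_1+t_2N_2$, and $N_B=\eta_1\eta_2N_C$. Without cribbing,
the coherent-state sum capacity is $g(P+N_B)-g(N_B)$, where
$g(N)=(N+1)\log(N+1)-N\log N$ \cite{YS}. The achievable region computed in
\cite{PDB} has the same sum-rate bound.

\begin{theorem}\label{th:bos}
For all $\eta_1,\eta_2\in(0,1)$, $N_1,N_2>0$, and $N_C\geq0$, strictly-causal
cribbing with coherent-state inputs achieves a sum rate above $g(P+N_B)-g(N_B)$.
\end{theorem}

The proof is given in Appendix~\ref{app:bos}. It uses a linear scheme over two
channel uses, in the spirit of the feedback scheme in \cite{LW}. Alice~2 decodes
nothing.

\section{Summary and Discussion}
For a regular classical-quantum MAC, an observation that is close enough to a
decoupled full-rank state does not raise the sum capacity, whether it is
available strictly causally or causally. With unique best letters, it does not
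enlarge the capacity region. Linear independence enters because it lets Bob
estimate a function of one input without bias, whatever the other input is. Any
redundancy that makes Alice~1 predictable is then visible to Bob, and it reduces
his output entropy. In the adder and bosonic channels, Alice~2 can cancel this
redundancy with an opposite one of her own, and there is no threshold.

Several questions remain. We have not located the exact threshold, and our
conditions do not classify all channels with linearly dependent outputs. We do
not know whether weak pure-state cribbing has a threshold when all letters are in
use. Finally, the converse concerns classical inputs, or equivalently
product-state codewords from finite signal sets. It does not cover codewords that
are entangled across channel uses.

\appendices
\section{A Classical Intermediate Observer}\label{app:dil}
\begin{lemma}\label{lem:dil}
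Let $W_0^x$, $\sigma_1$, and $\sigma_2$ be positive definite. There are finite
sets $\cJ$ and $\cZ=\cZ_1\times\cZ_2$ with the following property. For all
$\theta,\gamma\in(0,1/3]$, there is $\varepsilon>0$ such that every
$\varepsilon$-weak $\omega$ can be written as
\begin{equation}\label{eq:dil}
\omega^x=\sum_{j,z}P(j|x)K(z|j)\,W^{x,j}\otimes\tau_1^{z_1}\otimes\tau_2^{z_2},
\end{equation}
where $W^{x,j}$ and $\tau_k^{z_k}$ are states, $P$ and $K$ are classical
channels, and:
\begin{enumerate}[(i)]
\item $P(j|x)$ is a product of a function of $(j,x_1)$ and a function of
$(j,x_2)$, and $\big||\cJ|P(j|x)-1\big|\leq\theta$;
\item $K(z|j)=K_1(z_1|j)K_2(z_2|j)$, and $\big||\cZ|K(z|j)-1\big|\leq\gamma$;
\item $\|W^{x,j}-W^x\|_1\leq\theta$.
\end{enumerate}
For cribbing channels, the sets can be chosen so that $\cZ_1$ is a singleton and
$P(j|x)$ depends only on $x_1$.
\end{lemma}

\begin{proof}
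A \emph{randomized response} of bias $r>0$ returns its input with probability
$r$, and a uniform symbol otherwise. Its transition matrix is invertible.

For each $k$, take a basis of Hermitian operators on $E_k$ that consists of
$\sigma_k$ and traceless operators. List the tensor products other than
$\sigma_1\otimes\sigma_2$ as $H_{1\ell}\otimes H_{2\ell}$, for $\ell=1,\dots,L$.
We may assume $L\geq1$. Then
\[
\omega^x=W^x\otimes\sigma_1\otimes\sigma_2
+\sum_{\ell}\big(c_\ell(x)W^x+G_\ell^x\big)\otimes H_{1\ell}\otimes H_{2\ell},
\]
where $G^x_\ell$ is traceless, and $c_\ell(x)$ and $G^x_\ell$ are
$O(\varepsilon)$.

Let $J=(J_1,J_2,\ell,s,s')$ have independent components given $x$. Here $J_k$ is
a randomized response of $x_k$, the index $\ell$ is uniform, and $s,s'$ are
uniform signs. Choose the bias small enough for (i). By invertibility, there are
functions $\varphi_\ell=O(\varepsilon)$ with
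$\E[\varphi_\ell(J_1,J_2)|x]=c_\ell(x)$. The implied constants may now depend on
$\theta$. For a cribbing channel, $c_\ell$ depends only on $x_1$, and we omit
$J_2$.

Put $\delta=\varepsilon^{1/3}$, and define
\[
W^{x,j}=W^x+sL\delta^{-2}G^x_\ell,\qquad u=L\varphi_\ell(j_1,j_2)+s\delta^2 .
\]
Given $x$ and $\ell$, the mean of $W^{x,J}$ is $W^x$, and the mean of $uW^{x,J}$
is $L(c_\ell(x)W^x+G^x_\ell)$. Next, assign a product operator on $E_1E_2$ to
each $j$. If $H_{1\ell}=\sigma_1$, take $\sigma_1\otimes(\sigma_2+uH_{2\ell})$,
and proceed symmetrically if $H_{2\ell}=\sigma_2$. Otherwise, take
\[
(\sigma_1+s'\delta H_{1\ell})\otimes(\sigma_2+s'u\delta^{-1}H_{2\ell}).
\]
In every case, the mean over $s'$ is
$\sigma_1\otimes\sigma_2+uH_{1\ell}\otimes H_{2\ell}$. Averaging over $J$ gives
\[
\omega^x=\sum_jP(j|x)\,W^{x,j}\otimes(\sigma_1+v_1^j)\otimes(\sigma_2+v_2^j),
\]
where $v_k^j$ and $W^{x,j}-W^x$ are traceless and $O(\delta)$.

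Finally, let $K_k$ be a randomized response on $\cJ$, with a bias $r$ small
enough for (ii). Omit it if $E_k$ is trivial. Let $\bar v_k$ be the uniform
average of the $v_k^j$, and set
$\tau_k^z=\sigma_k+\bar v_k+(v_k^z-\bar v_k)/r$. Then
$\sum_zK_k(z|j)\tau_k^z=\sigma_k+v_k^j$. For small $\varepsilon$, all $\tau_k^z$
and $W^{x,j}$ are states, and (iii) holds.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We treat two cases together: strictly-causal generalized feedback, and causal
cribbing. In both, $\Cno(W)$ is achievable by ignoring the observations, so only
the converse is needed.

The sets $\cJ$ and $\cZ$ are fixed. We will choose $\theta$ and $\gamma$ small,
and then choose $\varepsilon$ by Lemma~\ref{lem:dil}. All constants are uniform
over $W$ in a small neighborhood of $W_0$. In this appendix, $o(1)$ denotes a
quantity that tends to zero with $\theta$ and $\gamma$, uniformly in the block
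length and the code.

\subsection{Reduction to Classical Observations}
Consider the channel that draws $J$ from $P$ and $Z=(Z_1,Z_2)$ from $K$, gives
$Z_k$ to Alice~$k$, and gives $W^{x,J}$ to Bob. In the causal case, $J$ and $Z$
are drawn before $x_2$ is chosen, which is possible since $P$ depends only on
$x_1$. Alice~$k$ can prepare $\tau_k^{Z_k}$ and run her original encoder. By
\eqref{eq:dil} and linearity, the error probability is unchanged.

Each encoder is now a causal stochastic map between classical sequences, and
hence a mixture of deterministic causal maps. Some deterministic choice has no
larger average error, so we assume that the encoders are deterministic.

The past at time $i$ is $\Pi_i=(M_1,M_2,J^{i-1},Z^{i-1})$. It determines
$\Theta_i=(X_{1,i},T_i)$, where $T_i:\cZ_2\to\cX_2$ is the Shannon strategy
\cite{Shannon} defined by $X_{2,i}=T_i(Z_{2,i})$. In the strictly-causal case,
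$T_i$ is always a constant map. We will use three facts.
\begin{enumerate}[(F1)]
\item Given $\Pi_i$, the state of $(J_i,Z_i,B_i)$ depends only on $\Theta_i$.
\item Given $(\Pi_i,Z_i)$, the future $V_i$ is in a product state with
$(J_i,B_i)$.
\item Given $U_i=J^{i-1}$, the variables $X_{1,i}$ and $T_i$ are independent.
\end{enumerate}
The first two hold because the channel is memoryless and the encoders see only
$Z$. For (F3), fix $j^{i-1}$. By (i) and (ii), the joint probability of the past
is a function of $(m_1,z_1^{i-1})$ times a function of $(m_2,z_2^{i-1})$.

\subsection{A Single-Letter Inequality}
Consider one channel use with $\Theta=\vartheta$ and $Z=z$, and let $x$ be the
resulting input pair. Bob's state is
$W^{\vartheta,z}=\sum_jP(j|\vartheta,z)W^{x,j}$, while $W^x=\sum_jP(j|x)W^{x,j}$.
By (ii) and Bayes' rule, the ratio $P(j|\vartheta,z)/P(j|x)$ lies in
$[1-2\gamma,1+3\gamma]$. Therefore,
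\begin{equation}\label{eq:doeblin}
W^{\vartheta,z}\geq(1-2\gamma)W^x,\qquad\|W^{\vartheta,z}-W^x\|_1\leq3\gamma .
\end{equation}

\begin{lemma}\label{lem:key}
There are constants $\theta_0>0$ and $C$ such that the following holds for
$\theta\leq\theta_0$. Let $\Theta=(X_1,T)$ have any distribution, and let $\nu$
be the probability that $T$ is not constant. Let $V$ be any quantum system that
is in a product state with $(J,B)$ given $(\Theta,Z)$. Then
\[
I(J;V)\leq I(B;V)+C\gamma^2\big[I(Z;V|\Theta)+\nu\big].
\]
\end{lemma}

\begin{proof}
By linear independence and (i), there are observables $F_j$ on $B$ such that
\[
\Tr F_jW^x=P(j|x)-\frac1{|\cJ|}\quad\text{for all }x,\qquad
\|F_j\|\leq\frac{\kappa\theta}{|\cJ|},
\]
where $\kappa$ is a constant. Define
\[
e_j(\vartheta,z)=P(j|\vartheta,z)-\frac1{|\cJ|}-\Tr F_jW^{\vartheta,z},\qquad
\bar e_j(\vartheta)=\E[e_j(\Theta,Z)|\Theta=\vartheta].
\]
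The bound on the ratio and \eqref{eq:doeblin} give $|e_j|\leq C'\gamma$ for a
constant $C'$. If the strategy is constant, the means of $P(j|\vartheta,Z)$ and
$W^{\vartheta,Z}$ are $P(j|x)$ and $W^x$, so $\bar e_j(\vartheta)=0$.

Since $V$ depends on $(J,B)$ only through $(\Theta,Z)$, its covariance operators
satisfy
\[
\Gamma(1_{\{J=j\}})=\Gamma(F_j)+\Gamma(e_j-\bar e_j)+\Gamma(\bar e_j).
\]
Let $\rho$ be the state of $V$. Lemma~\ref{lem:cov} gives
\begin{align*}
\|\Gamma(F_j)\|_\rho^2&\leq32\kappa^2\theta^2|\cJ|^{-2}I(B;V),\\
\|\Gamma(e_j-\bar e_j)\|_\rho^2&\leq32(C'\gamma)^2I(Z;V|\Theta),\\
\|\Gamma(\bar e_j)\|_\rho^2&\leq(C'\gamma)^2\nu .
\end{align*}
The first line is part (a), and the third is part (c). For the second,
$\Gamma(e_j-\bar e_j)$ is the average over $\vartheta$ of the conditional
covariance operators of $e_j$. We apply joint convexity, and then part (a) for
each $\vartheta$.

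As $\Pr(J=j)\geq1/(2|\cJ|)$, part (b) and the triangle inequality yield
\[
I(J;V)\leq192\kappa^2\theta^2I(B;V)
+192|\cJ|^2(C'\gamma)^2\big[I(Z;V|\Theta)+\nu\big].
\]
Choose $\theta_0$ so that $192\kappa^2\theta_0^2\leq1$.
\end{proof}

\subsection{The Cost of Using the Observations}
Define
\[
b_i=I(Z_i;V_i|\Pi_i),\qquad c_i=I(B_i;V_i|\Pi_i),\qquad
\nu_i=\Pr(T_i\text{ is not constant}).
\]
The first two are averages over the past. Let $b_i'$ and $c_i'$ be the
contributions of the pasts for which $T_i$ is constant. Then
$b_i\leq b_i'+\nu_i\log|\cZ|$.

Apply Lemma~\ref{lem:sum} with $A=(M_1,M_2)$ and $G_i=(J_i,Z_i)$. By (F1) and
(F2),
\begin{equation}\label{eq:noise}
H(B^n|M_1M_2)=\sum_i\big[H(B_i|\Theta_i)+b_i-c_i\big].
\end{equation}
Given the past, $B_i$ is obtained from $Z_i$ by a channel, so data processing
applies. If $T_i$ is constant, then by \eqref{eq:doeblin} this channel is a
mixture that ignores $Z_i$ with probability $1-2\gamma$. Mutual information is
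convex in the channel. Hence,
\begin{equation}\label{eq:bc}
c_i'\leq2\gamma b_i',\qquad b_i-c_i\geq(1-2\gamma)b_i' .
\end{equation}

Next, we introduce inputs that do not depend on the present observation. Let
$\widetilde Z$ be uniform on $\cZ_2$ and independent of everything else. Put
$\tX_{2,i}=T_i(\widetilde Z)$, and let $\tB_i$ be the output of $W$ for the
inputs $(X_{1,i},\tX_{2,i})$. By (F3), these inputs are independent given $U_i$.

Given $\Theta_i$, the states of $B_i$ and $\tB_i$ are equal if $T_i$ is constant.
Otherwise, they differ by at most $4\gamma$ in trace norm. Their eigenvalues are
bounded away from zero, and the entropy is Lipschitz on such states. Thus,
\begin{equation}\label{eq:lip}
\big|H(B_i|A)-H(\tB_i|A)\big|\leq o(1)\nu_i
\end{equation}
for every function $A$ of $\Pi_i$. There are finitely many strategies, and the
states $W^x$ are distinct. So there is a constant $c_0>0$ with
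$I(\tX_{2,i};\tB_i|\Theta_i)\geq c_0\nu_i$, that is,
\begin{equation}\label{eq:c0}
H(\tB_i|\Theta_i)\geq H(\tB_i|X_{1,i}\tX_{2,i})+c_0\nu_i .
\end{equation}

Define the cost at time $i$ by
\[
a_i=b_i'+c_0\nu_i .
\]
Let $A$ again be a function of $\Pi_i$. By (F1) and (F2), Lemma~\ref{lem:key}
applies to $V_i$ conditionally on each value of $A$. Moreover, (F1) gives
$I(Z_i;V_i|\Theta_iA)\leq I(Z_i;V_i\Pi_i|\Theta_iA)=b_i$. Therefore,
\begin{equation}\label{eq:key}
I(J_i;V_i|A)-I(B_i;V_i|A)\leq C\gamma^2(b_i+\nu_i)\leq o(1)a_i .
\end{equation}

\subsection{The Rate Bounds}
\emph{Sum rate.} Apply Lemma~\ref{lem:sum} with $G_i=J_i$ and no conditioning.
By \eqref{eq:key},
\[
H(B^n)\leq\sum_i\big[H(B_i|U_i)+o(1)a_i\big].
\]
Subtract \eqref{eq:noise}, and use \eqref{eq:bc}--\eqref{eq:c0}. This gives
\begin{equation}\label{eq:Rsum}
I(M_1M_2;B^n)\leq\sum_i\big[I(X_{1,i}\tX_{2,i};\tB_i|U_i)-(1-o(1))a_i\big].
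\end{equation}

\emph{Rate of Alice 1.} Apply Lemma~\ref{lem:sum} with $A=M_2$ and
$G_i=(J_i,Z_{2,i})$. Write $A_i=(M_2,G^{i-1})$, which determines $T_i$.
Subtracting \eqref{eq:noise} gives
\begin{equation}\label{eq:R1a}
I(M_1;B^n|M_2)=\sum_i\big[I(X_{1,i};B_i|A_i)+I(G_i;V_i|A_i)-I(B_i;V_i|A_i)
-b_i+c_i\big].
\end{equation}
We split each summand according to whether $T_i$ is constant.

Where $T_i$ is constant, we use
$I(G_i;V_i|A_i)=I(J_i;V_i|A_i)+I(Z_{2,i};V_i|J_iA_i)$. Since $Z_{2,i}$ is
independent of the past given $J_i$,
\[
I(Z_{2,i};V_i|J_iA_i)\leq I(Z_{2,i};V_i|J_i\Pi_i)\leq I(J_iZ_i;V_i|\Pi_i)
=I(Z_i;V_i|\Pi_i).
\]
This cancels the term $-b_i$. By Lemma~\ref{lem:key} and \eqref{eq:bc}, the last
four terms in \eqref{eq:R1a} contribute at most $(C\gamma^2+2\gamma)b_i'$. On
this event, the first term equals $I(X_{1,i};\tB_i|\tX_{2,i}A_i)$.

Where $T_i$ is not constant, we are in the causal cribbing case, so
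$G_i=(J_i,Z_i)$ and $\Pi_i=(M_1,A_i)$. By strong subadditivity,
\[
I(G_i;V_i|A_i)-I(B_i;V_i|A_i)\leq I(G_i;V_i|B_iA_i)
\leq I(G_i;M_1|B_iA_i)+I(G_i;V_i|B_i\Pi_i).
\]
By (F2), the last term equals $I(Z_i;V_i|\Pi_i)-I(B_i;V_i|\Pi_i)$, and it cancels
$-b_i+c_i$. By (F1), what remains of the summand is $I(X_{1,i};B_iJ_iZ_i|A_i)$.
By (i)--(iii), the channel $x_1\mapsto(J_i,Z_i,B_i)$ is within $o(1)$ of the
channel in which $J_i$ and $Z_i$ are uniform and independent, and Bob's state is
$W^{x_1,T_i(Z_i)}$. The dimensions are fixed. By continuity, the summand is at
most $I(X_{1,i};\tB_i|\tX_{2,i}A_i)+o(1)$ on this event, which has probability
$\nu_i$.

Add the two parts. Since $U_i$ is a function of $A_i$, and $\tB_i$ depends only
on its inputs,
\begin{equation}\label{eq:R1}
I(M_1;B^n|M_2)\leq\sum_i\big[I(X_{1,i};\tB_i|\tX_{2,i}U_i)+o(1)a_i\big].
\end{equation}

\emph{Rate of Alice 2.} We claim that
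\begin{equation}\label{eq:R2}
I(M_2;B^n|M_1)\leq\sum_i\big[I(\tX_{2,i};\tB_i|X_{1,i}U_i)+o(1)a_i\big].
\end{equation}
In the strictly-causal case, this is \eqref{eq:R1} with the users exchanged. In
the causal cribbing case, $X_{1,i}$ is a function of $M_1$. Lemma~\ref{lem:sum}
with $A=M_1$ and $G_i=J_i$, together with \eqref{eq:key}, gives
\[
H(B^n|M_1)\leq\sum_i\big[H(B_i|X_{1,i}U_i)+o(1)a_i\big].
\]
Now subtract \eqref{eq:noise}, and use \eqref{eq:bc}--\eqref{eq:c0}.

\subsection{Part 1}
Choose $\theta$ and $\gamma$ so that the factors $o(1)$ in \eqref{eq:Rsum},
\eqref{eq:R1}, and \eqref{eq:R2} are at most $\lambda$. Let $U$ consist of a
uniform time index $i$ and $U_i$, and put $a=\frac1n\sum_ia_i$. By Fano's
inequality and the Holevo bound, \eqref{eq:outer} holds up to terms that vanish
as $n\to\infty$, with $(\tX_2,\tB)$ in the role of $(X_2,B)$.

Suppose that $\mu_1\geq\mu_2\geq\lambda\mu_1$. Add the first and third bounds in
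\eqref{eq:outer}, with weights $\mu_1-\mu_2$ and $\mu_2$. The coefficient of $a$
is $\lambda\mu_1-\mu_2\leq0$. Hence, up to vanishing terms,
\[
\mu_1R_1+\mu_2R_2\leq\mu_1I(X_1;B|X_2U)+\mu_2I(X_2;B|U).
\]
The pair $(I(X_1;B|X_2U),I(X_2;B|U))$ belongs to $\Cno(W)$. The case
$\mu_2\geq\mu_1$ is the same, with the second bound in place of the first.

\subsection{Part 2}
Let $x_2^*$ be the best letter for Alice~1, and let $C_1$ be her capacity under
that letter. Let $\Delta>0$ be the gap to the next best letter, and let $w$ be
the smallest eigenvalue of the states $W^x$. Consider a product input with
$\Pr(X_2\neq x_2^*)=q$, and let $\overline W^{x_2}$ be Bob's state given $x_2$.
Then
\[
I(X_1;B|X_2)\leq C_1-q\Delta,\qquad
I(X_2;B)\leq\E D\big(\overline W^{X_2}\big\|\overline W^{x_2^*}\big)
\leq q\log(1/w).
\]
It follows that the maximum of $R_1+\lambda R_2$ over $\Cno(W)$ equals $C_1$
whenever $\lambda\leq\min\{1,\Delta/\log(1/w)\}$. Choose $\lambda>0$ so that this
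statement, and its counterpart for Alice~2, hold for all $W$ near $W_0$. Apply
part~1 with this $\lambda$.

For $0\leq\mu<\lambda$, every achievable pair satisfies
$R_1+\mu R_2\leq R_1+\lambda R_2\leq C_1$, and $(C_1,0)\in\Cno(W)$. The other
extreme directions are symmetric. The support functions therefore agree in all
nonnegative directions. As $\Cno(W)$ is closed, convex, and closed under lowering
rates, the regions are equal. \qed

\section{Proof of Theorem~\ref{th:explicit}}\label{app:explicit}
Put $\theta=\beta/\sqrt6$ and $r=(1-2p)/\theta$. Then $\theta^2\leq1/6$ and
$|r|\leq1/2$. Write the cribbing channel as a cascade $X_1\to J\to Z$ of binary
symmetric channels on $\{\pm1\}$, with $\E[J|X_1]=\theta X_1$ and $\E[Z|J]=rJ$.
Facts (F1)--(F3) hold, with $\Theta=(X_1,X_2)$ and $B=Y$. Here $c_i=0$, because
the cribbing noise is independent of the channel noise.

Let $V$ be classical and depend on $(J,Y)$ only through $(\Theta,Z)$. Put
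$e=\E[J|X_1,Z]-\theta X_1$. Given $\Theta$, this variable has mean zero, and its
two values differ by $2|r|(1-\theta^2)/(1-\theta^2r^2)\leq1$. We have
\[
\E[J|V]=\tfrac1{\sqrt6}\E[F(Y)|V]+\E[e|V].
\]
Pinsker's inequality gives $\Var\,\E[F(Y)|V]\leq2I(Y;V)$ and
$\Var\,\E[e|V]\leq\E\big(\E[e|V\Theta]\big)^2\leq\frac12I(Z;V|\Theta)$. Bound
relative entropy by the $\chi^2$ divergence, and apply the Cauchy--Schwarz
inequality:
\[
I(J;V)\leq\frac{\Var\,\E[J|V]}{1-\theta^2}
\leq\frac65\Big(\sqrt{\tfrac13I(Y;V)}+\sqrt{\tfrac12I(Z;V|\Theta)}\Big)^2
\leq I(Y;V)+I(Z;V|\Theta).
\]
Lemma~\ref{lem:sum} now gives $H(Y^n)\leq\sum_i[H(Y_i|U_i)+b_i]$. Subtracting
\eqref{eq:noise} and using (F3), we obtain
\[
I(M_1M_2;Y^n)\leq\sum_iI(X_{1,i}X_{2,i};Y_i|U_i)\leq n\Cs .
\]
Fano's inequality completes the proof. \qed

\section{Proofs of Theorems~\ref{th:nc} and \ref{th:no}}\label{app:ach}
We use the following form of Gel'fand--Pinsker coding \cite{GP}.

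\begin{lemma}\label{lem:GP}
Consider a memoryless classical-quantum MAC with inputs $X_1$ and
$X_2=(X_a,X_b)$. Let $Z$ be a classical observation of $X_1$, independent of $B$
given the inputs. Alice~2 chooses $X_a^n$ before observing $Z^n$, and $X_b^n$
afterwards. For every distribution $p(x_1)p(z|x_1)p(x_a)p(x_b|x_a,z)$ with
$I(X_b;X_1B|X_a)>I(X_2;Z)$, the sum rate $I(X_1X_2;B)-I(X_2;Z)$ is achievable.
\end{lemma}

\begin{proof}
Split Alice~2's message into $(m_a,m_b)$. Draw random codewords $x_1^n(m_1)$ and
$x_a^n(m_a)$ from the marginals. Draw $x_b^n(m_a,m_b,l)$ from $p(x_b|x_a)$, where
$l$ has rate $R'>I(X_b;Z|X_a)=I(X_2;Z)$. Alice~2 selects $l$ with probability
proportional to $\prod_ip(z_i|x_{a,i},x_{b,i})$.

By the soft-covering lemma \cite{SCP}, the resulting distribution, including the
random codebooks, is asymptotically indistinguishable from an ideal one. In the
ideal distribution, $l$ is uniform, $Z^n$ is generated from the selected
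codewords by $p(z|x_2)$, and $X_1^n$ is generated by $p(x_1|z)$. The transmitted
codewords and the outputs are then i.i.d. The competing codewords are independent
of them, conditionally on $x_a^n$ in the last layer.

Bob decodes $m_1$, then $m_a$, and then $(m_b,l)$. By the quantum packing and
gentle measurement lemmas \cite{Wilde}, he succeeds at rates
\[
R_1<I(X_1;B),\qquad R_a<I(X_a;X_1B),\qquad R_b+R'<I(X_b;X_1B|X_a).
\]
A layer whose bound is zero carries no message. The three bounds add up to
$I(X_1X_2;B)+I(X_1;X_2)$, which proves the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:nc}}
Let $p_1\times p_2$ be optimal with full support, and let $Q$ be its output
state. Put $d(x)=D(W^x\|Q)$. For any input distribution $\pi$ with output state
$\rho_B$,
\begin{equation}\label{eq:gold}
I(X_1X_2;B)=\sum_x\pi(x)d(x)-D(\rho_B\|Q).
\end{equation}
By \eqref{eq:GR}, the last term is $O(\|\rho_B-Q\|_1^2)$.

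Expectations below are under $p_1\times p_2$. First-order optimality gives
$\E d(x_1,X_2)=\E d(X_1,x_2)=\Cs$ for all letters. The function $d$ is not
constant, since otherwise \eqref{eq:gold} would give $\Cf=\Cs$. Choose a letter
$x_2'$ for which $f(x_1)=d(x_1,x_2')-\Cs$ is not identically zero, and set
$k(x_2)=\E[f(X_1)d(X_1,x_2)]$. Then $k(x_2')=\E f^2>0$, and
\[
\E f=\E k=0,\qquad\E[fkd]=\E k^2>0 .
\]
By linear independence, there is an observable $O$ with
$\Tr O\sigma^{x_1}=f(x_1)$. Put $e=1/\|O\|$. The measurement $\{(1\pm eO)/2\}$
gives a sign $Z$ with conditional mean $ef(x_1)$.

Take $p(x_2|z)=p_2(x_2)(1+hzk(x_2))$ for a small $h>0$. The input distribution
becomes $p_1p_2(1+hefk)$. By \eqref{eq:gold},
\[
I(X_1X_2;B)=\Cs+he\,\E k^2-O(h^2),\qquad I(X_2;Z)=O(h^2).
\]
At $h=0$ we have $I(X_2;B|X_1)>0$. Otherwise, $W^x$ would not depend on $x_2$,
and $\Cf$ would equal $\Cs$. So Lemma~\ref{lem:GP} applies for small $h$, with
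trivial $X_a$, and it gives a sum rate above $\Cs$. \qed

\subsection*{Proof of Theorem~\ref{th:no}, Part 1}
Keep $f$, $k$, $e$, and the measurement above. Use two consecutive blocks, and
pair their $i$th positions into one letter. Alice~1 sends $(A,A')$ and Alice~2
sends $(X_a,X_b)$. The sign $Z$ is measured from the cribbing system of $A$.
Hence all of $Z^n$ is available before the second block, and the scheme is
strictly causal. For a small $s>0$, take
\[
p(a,a')=p(a)p(a')\big(1+sf(a)f(a')\big),\qquad X_a\sim p,
\]
\[
p(x_b|x_a,z)=p(x_b)\big(1-sf(x_a)f(x_b)+s^2zk(x_b)\big).
\]
The density of the four inputs with respect to $p^{\times4}$ is
\[
\big(1+sf(a)f(a')\big)\big(1-sf(x_a)f(x_b)+s^2ef(a)k(x_b)\big).
\]
Since $W$ is symmetric, the two terms of order $s$ cancel in the output state.
That state is therefore $Q\otimes Q+O(s^2)$, and its divergence from $Q\otimes Q$
is $O(s^4)$.

The pair $(A,X_a)$ has distribution $p\times p$. The pair $(A',X_b)$ has density
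$1+s^3e\,\E[f^2]f(a')k(x_b)$. By \eqref{eq:gold} for two uses,
\[
I(AA'X_aX_b;B_1B_2)=2\Cs+s^3e\,\E f^2\,\E k^2-O(s^4).
\]
Also, $I(X_aX_b;Z)=O(s^4)$. The condition of Lemma~\ref{lem:GP} holds at $s=0$,
and hence for small $s$. The resulting sum rate exceeds $2\Cs$ per pair of
channel uses. \qed

\subsection*{Proof of Theorem~\ref{th:no}, Part 2}
In a first phase of $n$ uses, the encoders use random codes drawn from $p_1$ and
$p_2$. Alice~1 also encodes an extra message by an independent Bernoulli$(q)$
codeword. Wherever that codeword is $1$, she replaces her symbol by $x^\circ$.

Averaged over the extra codebook, Bob sees the memoryless MAC
$(1-q)W^{x_1x_2}+qW^{x^\circ x_2}$. Since the states are positive definite, he can
decode the two main messages at a sum rate of $\Cs-O(q)$. Averaged over
Alice~1's main codebook, Alice~2 sees the channel $0\mapsto\bar\sigma$,
$1\mapsto\sigma^{x^\circ}$. At the end of the phase, she can decode the extra
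message at any rate below the Holevo information $r(q)$ of this channel. By the
support assumption,
\[
\frac{r(q)}{q}\geq
D\big(\sigma^{x^\circ}\big\|(1-q)\bar\sigma+q\sigma^{x^\circ}\big)\to\infty
\qquad\text{as }q\to0 .
\]
In a second phase, both encoders send the extra message together at rate $\Cf$.
The overall sum rate approaches
\[
\frac{\Cs-O(q)+r(q)}{1+r(q)/\Cf}.
\]
For small $q$, this exceeds $\Cs$, because $r(q)(1-\Cs/\Cf)$ dominates the
$O(q)$ term. \qed

\section{Proof of Theorem~\ref{th:bos}}\label{app:bos}
Write each thermal mode as a coherent state with a Gaussian amplitude of variance
$N_C$. All Gaussian variables below are circularly symmetric. Group the channel
uses in consecutive pairs, with noise amplitudes $c,c'$. Fix $s\in(0,1)$ with
$st_1N_1<t_2N_2$.

Alice~1's code symbols $(\alpha,\alpha')$ are Gaussian, with variances $N_1$ and
covariance $sN_1$. After the first use, Alice~2 performs heterodyne detection on
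her mode and obtains
\[
Z=\sqrt{\eta_1}\,\alpha+\sqrt{1-\eta_1}\,c+v,
\]
where $v$ is independent with variance $1$. Her code symbols $(w,w')$ are
Gaussian, with variances $N_2$ and $N_2-h^2\Var Z$, for a small $h>0$. She sends
the amplitudes $w$ and $w'+hZ$, both of variance $N_2$. Bob receives coherent
states with amplitudes
\[
y=\sqrt{t_1}\,\alpha+\sqrt{t_2}\,w-\sqrt{\eta_1\eta_2}\,c,\qquad
y'=\sqrt{t_1}\,\alpha'+\sqrt{t_2}\,(w'+hZ)-\sqrt{\eta_1\eta_2}\,c'.
\]
Their covariance is $st_1N_1+t_2\E[w'\bar w]+O(h)$. By the choice of $s$, we can
select $\E[w'\bar w]$ so that it vanishes. Bob's average state is then a product
of two thermal states, with entropy
\[
g(P+N_B)+g\big(P+N_B+2hsN_1\sqrt{t_1t_2\eta_1}\big).
\]
Given the code symbols, each of his modes is in a displaced thermal state. By
subadditivity, their joint entropy is at most
\[
g(N_B)+g\big(N_B+h^2t_2(1+(1-\eta_1)N_C)\big)=2g(N_B)+O(h^2\log(1/h)).
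\]
The gain is of order $h$ and the loss is of smaller order. For small $h$, the
Holevo information of a pair therefore exceeds $2[g(P+N_B)-g(N_B)]$.

A pair of uses forms a memoryless classical-quantum MAC with the independent
inputs $(\alpha,\alpha')$ and $(w,w')$. Lower the powers slightly, quantize the
code symbols finely, and truncate the output at a large photon number. By lower
semicontinuity of the Holevo information, the strict inequality is preserved. The
random codes of Theorem~\ref{th:winter} achieve the resulting sum rate. An
encoder who is about to exceed her energy budget sends vacuum instead. By the law
of large numbers, this happens with vanishing probability. \qed

\end{document}
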